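# On the Bandwidth Selected by Forwards Prediction Error in Periodic Regression

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Forwards prediction error (FPE) chooses the bandwidth $\lambda$ of a nonparametric smooth by following the tangent of the fitted curve for $h$ time units and comparing the result with the data. It was proposed for smoothing splines by Morton, Kang, and Henderson (2009). For a second-order kernel smoother and equally spaced observations on a circle, Hooker and Ellner (2010, Theorem 2.1) gave the bound
$$\hat\lambda_h=O_p\big(\max(h,n^{-1/2})\big).$$
They asked when the criterion produces useful estimates, and whether there is a simple rule for $h$. We know of no later asymptotic analysis of this bandwidth.

This report determines the selected bandwidth in the same design, for kernel smoothers and periodic smoothing splines of even order $q$. The errors are independent and identically distributed with finite variance, and the regression function is non-constant with $q$ square-integrable derivatives. The bandwidth is sought above a sufficiently large multiple of $1/n$. The kernels satisfy regularity conditions and a sign condition, stated in Section 2, which hold for the Gaussian and Epanechnikov kernels and for splines.

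When $q=2$, we show that $\hat\lambda_h$ has exact order $h+1/n$, simultaneously for all small horizons. We also identify the limit points of $\hat\lambda_h/h$ when $h\to0$ and $nh\to\infty$. The earlier bound thus gains a matching lower bound and exact constants, and its floor $n^{-1/2}$ becomes $n^{-1}$. An example shows that the earlier bound fails for some kernels that violate the sign condition.

When $q\ge4$, the bandwidth is no longer always of order $h$. At an explicit horizon of order $n^{-1/5}$, it jumps from order $h$ to order $h^{2/q}$ and passes over the optimal bandwidth. For the periodic cubic spline, the best squared error obtainable from any horizon, even one chosen from the data, has order $n^{-4/5}$. A correctly tuned spline attains $n^{-8/9}$. However, the position and height of the jump determine the optimal bandwidth, and we use them to construct an asymptotically optimal selector.

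Our Fourier treatment of a selection criterion follows Rice (1984). Uniform approximation of such criteria goes back at least to Härdle and Marron (1985), and our summation by parts is in the spirit of the theory of ordered smoothers (Kneip, 1994). Other forecasting criteria have been studied by Hart (1994), Hart and Yi (1998) and Steland (2010). Those criteria predict from one side only, whereas the FPE smooth also uses the observation being predicted. The idea of converting a bandwidth chosen for a forecasting task into one suited to estimation is taken from Hart and Yi (1998). We do not treat boundary effects or differential equation models.

## 2 FPE and Second-Order Smoothers

We observe
$$y_j=x(t_j)+\epsilon_j,\qquad t_j=(j-1)/n,\qquad j=1,\dots,n,$$
where $x$ has period one and the $\epsilon_j$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. We extend the data by $y_{j+n}=y_j$. Let $x_k$ be the Fourier coefficients of $x$, and put
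$$\omega_k=2\pi k,\qquad I_p=\sum_k\omega_k^{2p}|x_k|^2 .$$
Throughout, $q\ge2$ is even and $x$ is continuous and non-constant, with $I_q<\infty$.

The kernel estimates of $x$ and its derivative are
$$\hat x_\lambda(t)=\frac1{n\lambda}\sum_{j\in\mathbb Z}y_jK\Big(\frac{t_j-t}{\lambda}\Big),\qquad \hat{\dot x}_\lambda(t)=\frac1{n\lambda^2}\sum_{j\in\mathbb Z}y_jK_1\Big(\frac{t_j-t}{\lambda}\Big),$$
with $K$ even and $K_1$ odd. Write $\phi(u)=\int K(s)\cos(us)\,ds$ and $\chi(u)=\int K_1(s)\sin(us)\,ds$. We assume:

**(A)** $K,K_1,\phi,\chi,\phi',\chi'$ are continuous and $O\big((1+|u|)^{-2}\big)$.

**(B)** $\phi(u)<1$ for $u\neq0$. As $u\to0$, $\phi(u)=1-cu^q+o(u^q)$ with $c>0$, and $\chi(u)=u+o(|u|^{1+q/2})$.

The estimator of Hooker and Ellner has $K_1(u)=uK(u)$ and $\int K=\int u^2K=1$, so that $q=2$ and $c=1/2$. We read their circular differences as signed and wrap the kernel around the circle. Conditions (A) and (B) then hold for the Gaussian and Epanechnikov kernels, and for every smooth, compactly supported $K\ge0$.

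For $q\ge4$ we also allow the periodic smoothing spline, which minimizes
$$\frac1n\sum_{j=1}^n\{y_j-f(t_j)\}^2+\lambda^q\int_0^1\{f^{(q/2)}\}^2,$$
with $\hat{\dot x}_\lambda$ its derivative. Here we set $\phi(u)=(1+u^q)^{-1}$ and $\chi(u)=u\phi(u)$. Then $K$ is the equivalent kernel of Silverman (1984), $K_1=-K'$, and (A) and (B) hold with $c=1$. The cubic spline has $q=4$.

For $0\le h\le1/2$ define
$$F(\lambda,h)=\frac1n\sum_{j=1}^n\big\{y_j-\hat x_\lambda(t_j-h)-h\hat{\dot x}_\lambda(t_j-h)\big\}^2,\qquad FPE(\lambda,h)=\int F(\lambda,sh)\,H_{nh}(ds).$$
The $H_\nu$ are probability measures on $[0,1]$ that converge weakly to some $H$ as $\nu\to\infty$. We write $\mu_p=\int s^p\,dH$ and assume $\mu_2>0$. Two choices are of particular interest.

- Taking $H_\nu=\delta_1$ gives the *single-horizon* criterion in Hooker and Ellner's theorem.
- Taking $H_\nu$ uniform on the multiples of $1/\nu$ in $[0,1]$ gives the *window* criterion of Morton et al., started at every design point. In this case $\mu_2=1/3$.

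Let $\hat\lambda_h$ be any minimizer of $FPE(\cdot,h)$ over $[L/n,\infty]$, where $\lambda=\infty$ corresponds to the sample mean. The constant $L\geq1$ is sufficiently large, depending on the smoother, $H$, $x$ and $\sigma$. We measure the quality of a smooth by
$$ASE(\lambda)=\frac1n\sum_{j=1}^n\{\hat x_\lambda(t_j)-x(t_j)\}^2 .$$

A single frequency $\omega$ illustrates the behaviour of the criterion. Extrapolation multiplies this component by about $1+h^2\omega^2/2$, and smoothing multiplies it by about $1-c\lambda^q\omega^q$. The two effects cancel when $\lambda$ has order $h^{2/q}$. The noise instead favours $\lambda$ of order $h$, where the predicted observation carries substantial weight in its own prediction. These scales agree only when $q=2$.

To describe the effect of the noise, put $R_0=\int K^2$, $R_1=\int K_1^2$ and
$$G(a)=R_0+R_1a^2-2K(a)-2aK_1(a),\qquad g(r)=\frac1r\int G(s/r)\,H(ds),\qquad \gamma=-\inf_{r>0}g(r).$$
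The function $g$ is continuous, with $g(r)\sim\mu_2R_1r^{-3}$ as $r\to0$ and $g(r)\to0$ as $r\to\infty$. Our sign condition is $\gamma>0$, or for some statements the stronger condition $R_0<2K(0)$, which says that $G(0)<0$.

The stronger condition holds if $K\geq0$ is maximal at zero or if $0\le\phi\le1$, since $R_0\le K(0)$ in both cases. In Hooker and Ellner's single-horizon setting, $\gamma>0$ for every $K\ge0$, because $\int G(|a|)K(a)\,da=-(R_0+R_1)<0$.

To describe the effect of the signal, put
$$\rho_*=\frac{\mu_2I_{1+q/2}}{2I_q},\qquad \Delta=I_q\rho_*^2,\qquad \kappa=(\rho_*/c)^{1/q}.$$
When $q=2$, the constant $\kappa=\{\mu_2/(2c)\}^{1/2}$ does not depend on $x$. In that case let $\mathcal R(\tau)$, for $0\le\tau<\infty$, be the set of minimizers over $r>0$ of
$$\tau c^2I_2(r^2-\kappa^2)^2+\sigma^2g(r),\tag{1}$$
and let $\mathcal R(\infty)=\{\kappa\}$. For every $q$, $\mathcal R(0)$ denotes the set of minimizers of $g$. When $\gamma>0$, these sets are non-empty compact subsets of $(0,\infty)$.

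**Theorem 2.1.** *Let $q=2$.*

*(a) Suppose $\gamma>0$. Let $h$, which may depend on the data, satisfy $h\to0$ and $nh\to\infty$ in probability. Then $\hat\lambda_h/h$ and $h/\hat\lambda_h$ are $O_p(1)$. If also $nh^5\to\tau\in[0,\infty]$ in probability, then*
$$\operatorname{dist}\big(\hat\lambda_h/h,\ \mathcal R(\tau)\big)\to0\quad\text{in probability.}$$

*(b) Suppose $R_0<2K(0)$. There are constants $h_0>0$ and $C$ such that, with probability tending to one, for all $0\le h\le h_0$ simultaneously,*
$$C^{-1}\le\frac{\hat\lambda_h}{h+1/n}\le C,\qquad C^{-1}\le\frac{ASE(\hat\lambda_h)}{h^4+(1+nh)^{-1}}\le C .$$

By (b), the estimate is inconsistent both for a small fixed horizon and for a horizon of a fixed number of observations. Among $h\le h_0$, it attains the rate $n^{-4/5}$ exactly when $h\asymp n^{-1/5}$.

The proof rests on two lemmas, which hold for every $q$. Below, $b$ and $C$ are positive constants that do not depend on $n,\lambda,h$ or the data. Put
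$$a=\frac h\lambda,\qquad\bar\lambda=\min(\lambda,1),\qquad\beta=h^2+\bar\lambda^q,\qquad v=\frac{(1+a)^2}{n\lambda},\qquad W=\beta^2+v,$$
$$m_k=e^{-\mathrm ih\omega_k}\{\phi(\lambda\omega_k)+\mathrm ia\chi(\lambda\omega_k)\},\qquad B(\lambda,h)=\sum_{k}|x_k|^2|1-m_k|^2 .$$
We have $m_0=1$. For $k\ne0$, with $z=h\omega_k$ and $u=\lambda\omega_k$,
$$1-m_k=-\int_0^zse^{-\mathrm is}ds+e^{-\mathrm iz}\big[1-\phi(u)+\mathrm iz\{1-\chi(u)/u\}\big].$$
By (A) and (B), $|1-\phi(u)|+|1-\chi(u)/u|^2\le C\min(u^q,1)$. Hence
$$|1-m_k|\le C\beta\omega_k^q,\qquad |m_k|\le C(1+a)(1+\lambda|\omega_k|)^{-2}.\tag{2}$$
In particular $B\le C\beta^2$. For fixed $k$, the same identity gives $1-m_k=cu^q-z^2/2+o(\beta)$ as $\lambda+h\to0$. Dominated convergence then yields
$$B(\lambda,h)=c^2I_q\lambda^{2q}-cI_{1+q/2}h^2\lambda^q+\tfrac14I_2h^4+o(\beta^2)\qquad(\lambda+h\to0).\tag{3}$$

**Lemma 2.2.** *Let $\sigma_n^2=n^{-1}\sum_{j=1}^n\epsilon_j^2$. There are random variables $\zeta_n\to0$ in probability such that, for all $\lambda\ge1/n$ and $0\le h\le1/2$,*
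$$\Big|F(\lambda,h)-\sigma_n^2-B(\lambda,h)-\frac{\sigma^2}{n\lambda}G(a)\Big|\le\zeta_nW+\frac{Cv}{n\lambda}.\tag{4}$$
*The same bound, with $h=0$, holds for $|ASE(\lambda)-B(\lambda,0)-\sigma^2R_0/(n\lambda)|$.*

*Proof.* All order symbols in this proof are uniform in $\lambda$ and $h$. We first note that
$$(1+a)^2n^{-1}\bar\lambda^{-3/4}=o(W).\tag{5}$$
Indeed, let $\delta=1/(2q+4)$. If $\lambda\le n^{-\delta}$, the left side is $v\lambda^{1/4}$. Otherwise it is at most $Cn^{3\delta-1}$, while $\beta^2\ge n^{-2q\delta}$.

*Aliasing.* Let $\mathbb Z_n=\{k:-n/2<k\le n/2\}$ and $\tilde y_k=n^{-1}\sum_{j=1}^n y_je^{-\mathrm i\omega_kt_j}$, and define $\tilde\epsilon_k$ likewise. The predictor is circulant, so
$$F=\sum_{k\in\mathbb Z_n}|1-M_k|^2|\tilde y_k|^2$$
for multipliers $M_k$. We claim that
$$\max_{k\in\mathbb Z_n}|M_k-m_k|\le C(1+a)(n\lambda)^{-2}.\tag{6}$$
For kernels, Poisson summation gives $M_k=\sum_lm_{k+nl}$, and (6) follows from (2).

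For splines, solving the penalized problem frequency by frequency shows that $\hat x_\lambda$ has Fourier coefficients $p_k\tilde y_k$. Here $p_0=1$, $p_k=0$ at the other multiples of $n$, and otherwise
$$p_k=\Big[1+(\lambda\omega_k)^q+\sum_{l\ne0}\{k/(k+nl)\}^q\Big]^{-1}.$$
Thus $0\le p_k\le\phi(\lambda\omega_k)$ for every $k$. For $k\in\mathbb Z_n$,
$$\phi(\lambda\omega_k)-p_k\le C|k/n|^q\phi(\lambda\omega_k)^2\le C(n\lambda)^{-q}\phi(\lambda\omega_k).$$
Since $M_k$ is the sum of $e^{-\mathrm ih\omega_{k'}}(1+\mathrm ih\omega_{k'})p_{k'}$ over $k'\equiv k \pmod n$, we again obtain (6).

With probability tending to one, $\sum_{\mathbb Z_n}|\tilde y_k|^2$ and $\sigma_n^2$ are bounded by a constant. Replacing $M_k$ by $m_k$ therefore changes $F$ by at most $Cv/(n\lambda)$.

Next, $\tilde y_k=x_k+\tilde\epsilon_k+\sum_{l\neq0}x_{k+nl}$, and $\sum_{k\notin\mathbb Z_n}|x_k|=O(n^{1/2-q})$ by the Cauchy–Schwarz inequality. Removing the aliased signal, and extending the sum for the bias to all $k$, costs $O_p\big((1+a)^2n^{-3/2}\big)=o_p(W)$. Up to these errors,
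$$F-\sigma_n^2-B=\sum_{\mathbb Z_n}f(\lambda\omega_k)|\tilde\epsilon_k|^2+2\operatorname{Re}\sum_{\mathbb Z_n}|1-m_k|^2x_k\overline{\tilde\epsilon_k},\tag{7}$$
where $f(u)=\phi(u)^2+a^2\chi(u)^2-2\phi(u)\cos(au)-2a\chi(u)\sin(au)$.

*The quadratic term.* Consider any even $C^1$ function $f$ with $|f|+|f'|\le A(1+|u|)^{-2}$. For $J\ge0$ let
$$S_J=\sum_{k\in\mathbb Z_n,\,|k|\le J}\big(n|\tilde\epsilon_k|^2-\sigma_n^2\big)=\frac1n\sum_{j\ne l}\epsilon_j\epsilon_lD_J(t_j-t_l),$$
where $D_J(t)=\sum_{k\in\mathbb Z_n,\,|k|\le J}\cos(\omega_kt)$. Orthogonality gives $ES_J^2\le2\sigma^4(2J+1)$, and Parseval's identity gives $S_J=0$ for $J\ge n/2$. Hence
$$\Xi_n=\sum_{J\geq0}(1+J)^{-7/4}|S_J|$$
has bounded expectation. Also $|f(\lambda\omega_J)-f(\lambda\omega_{J+1})|\le CA\bar\lambda^{-3/4}(1+J)^{-7/4}$. Summation by parts yields
$$\Big|\sum_{\mathbb Z_n}f(\lambda\omega_k)\big(|\tilde\epsilon_k|^2-\sigma_n^2/n\big)\Big|\le CA\,n^{-1}\bar\lambda^{-3/4}\,\Xi_n .$$
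The sum $n^{-1}\sum_{k\in\mathbb Z}f(\lambda\omega_k)$ differs from $(2\pi n\lambda)^{-1}\int f$ by at most $n^{-1}\int|f'|$. Its terms outside $\mathbb Z_n$ contribute at most $CA(n\lambda)^{-2}$. Therefore
$$\sum_{\mathbb Z_n}f(\lambda\omega_k)|\tilde\epsilon_k|^2=\frac{\sigma_n^2}{2\pi n\lambda}\int f+O\Big(\frac{A\sigma_n^2}{(n\lambda)^2}\Big)+O_p\big(An^{-1}\bar\lambda^{-3/4}\big).\tag{8}$$
For the function in (7) we may take $A=C(1+a)^2$. Parseval's identity and Fourier inversion give $(2\pi)^{-1}\int f=G(a)$. By (5) and $\sigma_n^2\to\sigma^2$, the quadratic term equals $\sigma^2G(a)/(n\lambda)$ to the accuracy required in (4).

*The linear term.* We have
$$|1-m_k|^2\le C(1+a)\beta\omega_k^q(1+\bar\lambda^2\omega_k^2)^{-1}.\tag{9}$$
If $\bar\lambda|\omega_k|\le1$, this is the product of the bounds $|1-m_k|\le C\beta\omega_k^q$ and $|1-m_k|\le C(1+a)$. Otherwise it follows from the second of these bounds and $\beta\omega_k^q\ge(1+a^2)\bar\lambda^2\omega_k^2$.

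Fix $J$. Since $E|\tilde\epsilon_k|^2=\sigma^2/n$, the frequencies $|k|\le J$ contribute $O_p\big(\beta(1+a)n^{-1/2}\big)$, which is $o_p(W)$ by (5). The remaining frequencies contribute at most
$$C(1+a)\beta\Big(\sum_{|k|>J}\omega_k^{2q}|x_k|^2\Big)^{1/2}\Big(\sum_{\mathbb Z_n}\frac{|\tilde\epsilon_k|^2}{(1+\bar\lambda^2\omega_k^2)^2}\Big)^{1/2}.$$
By (8), the last sum is $O_p(1/(n\bar\lambda))$. Since $(1+a)^2/(n\bar\lambda)\le CW$, the display is bounded by $(\sum_{|k|>J}\omega_k^{2q}|x_k|^2)^{1/2}$ times an $O_p(W)$ quantity that does not depend on $J$. Letting $J\to\infty$ shows that the linear term is $o_p(W)$. This proves (4).

For $ASE$, the same aliasing bounds apply with $h=0$. The quadratic term has $f=\phi^2$. The linear term has multiplier $\phi(\phi-1)$, whose modulus obeys the bound in (9). The same steps complete the proof. □

From now on the data enter only through Lemma 2.2. We may therefore argue deterministically, along an arbitrary sequence of data sets with $n\to\infty$ and $\zeta_n\to0$, and an arbitrary sequence of horizons. Convergence in probability follows by passing to almost surely convergent subsequences. Bounds that are simultaneous over $h\le h_0$ follow by contradiction: if no choice of $h_0$ and the constants worked, a diagonal selection would give such a sequence, with $h\to0$, violating the deterministic conclusion.

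Conditions (A) and (B) imply $B(\lambda,0)\asymp\bar\lambda^{2q}$. For $L$ large, Lemma 2.2 thus gives
$$ASE(\lambda)\asymp\bar\lambda^{2q}+(n\lambda)^{-1}\quad\text{uniformly in }\lambda\ge L/n,\tag{10}$$
$$ASE(\lambda)\sim c^2I_q\lambda^{2q}+\sigma^2R_0/(n\lambda)\quad\text{if }\lambda\to0,\ n\lambda\to\infty.\tag{11}$$
Consequently $\min_{\lambda\ge L/n}ASE(\lambda)\sim ASE(\lambda_{\rm opt})\asymp n^{-2q/(2q+1)}$, where
$$\lambda_{\rm opt}=\Big(\frac{\sigma^2R_0}{2qc^2I_qn}\Big)^{1/(2q+1)}.\tag{12}$$

The second lemma locates the minimizer. Write
$$r=\frac\lambda h,\qquad\rho=\frac{c\lambda^q}{h^2},\qquad P(\rho)=I_q(\rho-\rho_*)^2-\Delta,\qquad\theta_n=\frac{nh^5}{1+nh^5},$$
$$\Psi_n(\lambda)=\theta_nP(\rho)+(1-\theta_n)\sigma^2g(r).$$
Note that $P(0)=0$. We write $\hat r$ and $\hat\rho$ for the values at $\hat\lambda_h$.

**Lemma 2.3.** *Suppose $\zeta_n\to0$.*

*(a) If $h\to0$ and $nh\to\infty$, then $\hat\lambda_h\to0$ and $n\hat\lambda_h\to\infty$. Moreover, $\Psi_n(\hat\lambda_h)\le\Psi_n(\lambda_n)+o(1)$ for every sequence $\lambda_n$ along which $\rho$ and $1/r$ are bounded.*

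*(b) If $nh$ is bounded and $R_0<2K(0)$, then $n\hat\lambda_h$ is bounded.*

*Proof.* Since $v$ and $W$ increase with $h$, we can integrate (4) against $H_{nh}$ without changing its right side.

(a) Fix $\lambda_0>0$ and $k\ne0$ with $x_k\ne0$. Uniformly in $\lambda\ge\lambda_0$ and in horizons up to $h$,
$$|1-m_k|\ge1-\phi(\lambda\omega_k)-Ch|\omega_k|,$$
and this is eventually bounded away from zero. By (4), so is $FPE(\lambda,h)-\sigma_n^2$. Since $FPE(h,h)-\sigma_n^2\to0$, we conclude that $\hat\lambda_h\to0$.

The functions $s\mapsto G(sa)/(1+a)^2$, $a\ge0$, are uniformly bounded and equicontinuous on $[0,1]$. Replacing $H_{nh}$ by $H$ in the noise term therefore costs $o(v)$, uniformly in $\lambda$. The same replacement in the moments arising from (3) costs $o(\beta^2)$. Put
$$D_n=h^4+\frac1{nh},\qquad \Phi_n(\lambda)=\frac{FPE(\lambda,h)-\sigma_n^2-\mu_4I_2h^4/4}{D_n},$$
$$V_n(\lambda)=\theta_n(1+\rho)^2+(1-\theta_n)\frac{(1+r)^2}{r^3}.$$
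For $\lambda\le1$ we have $W\asymp D_nV_n$. Hence (3) and (4) give
$$|\Phi_n(\lambda)-\Psi_n(\lambda)|\le e_n(\lambda)V_n(\lambda),\qquad e_n(\lambda)=o(1)+\frac C{n\lambda}+\varpi(\lambda+h),$$
where the $o(1)$ is uniform and $\varpi(t)\to0$ as $t\to0$.

The growth of $P$ at infinity and of $g$ at zero implies $\Psi_n\ge bV_n-C$. For $L$ large, eventually $e_n(\hat\lambda_h)\le b/2$, and so
$$\tfrac b2V_n(\hat\lambda_h)-C\le\Phi_n(\hat\lambda_h)\le\Phi_n(h)\le C .$$
Thus $V_n(\hat\lambda_h)$ is bounded, and $1/(n\hat\lambda_h)\le D_nV_n(\hat\lambda_h)\to0$. It follows that $e_n(\hat\lambda_h)\to0$, and hence $\Phi_n(\hat\lambda_h)-\Psi_n(\hat\lambda_h)\to0$.

For the stated sequences $\lambda_n$, we likewise have $V_n(\lambda_n)$ bounded and $e_n(\lambda_n)\to0$. The inequality $\Phi_n(\hat\lambda_h)\le\Phi_n(\lambda_n)$ now proves (a).

(b) Let $nh\le A$. For fixed $N\geq L$, (4) gives
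$$\limsup_n\{FPE(N/n,h)-\sigma_n^2\}\le\frac1N\Big\{\sigma^2\sup_{0\le a\le A/N}G(a)+\frac{C(1+A/N)^2}{N}\Big\}.$$
This is negative for large $N$, because $G(0)<0$. Along a subsequence with $n\hat\lambda_h\to\infty$, however, we would have $v\to0$ at $\hat\lambda_h$. Then $B\ge0$ would give $\liminf\{FPE(\hat\lambda_h,h)-\sigma_n^2\}\ge0$, a contradiction. □

*Proof of Theorem 2.1.* Here $\rho=cr^2$. Let $h\to0$ and $nh\to\infty$, and take a subsequence along which $\theta_n\to\theta\in[0,1]$ and $\hat r\to r_0\in[0,\infty]$. We apply Lemma 2.3(a) with $\lambda_n=rh$ for fixed $r$, recalling that $P$ and $g$ are bounded below.

If $\theta=1$, comparison with $r=\kappa$ gives $P(\hat\rho)\to-\Delta$, so $r_0=\kappa$.

If $\theta<1$, then $r_0>0$ because $g(0+)=\infty$. We also have $r_0<\infty$. For $\theta>0$, this holds because $P(\rho)\to\infty$ as $\rho\to\infty$. For $\theta=0$, the value $r_0=\infty$ would give $\liminf\Psi_n(\hat\lambda_h)\ge0$, whereas any $r\in\mathcal R(0)$ gives the limit $-\sigma^2\gamma<0$. By continuity, $r_0$ minimizes $\theta P(cr^2)+(1-\theta)\sigma^2g(r)$. This is equivalent to minimizing (1) with $\tau=\theta/(1-\theta)$, which proves (a).

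Together with Lemma 2.3(b), this shows that $\hat\lambda_h/(h+1/n)$ stays bounded away from zero and infinity along every sequence with $h\to0$. The first claim in (b) follows, and the second is then a consequence of (10). □

We add three remarks.

1. For Hooker and Ellner's estimator, when $h\to0$ and $nh^5\to\infty$, the single-horizon criterion gives $\hat\lambda_h\sim h$ and the window criterion gives $\hat\lambda_h\sim h/\sqrt3$. For the Gaussian kernel and a single horizon, numerical minimization of $g$ gives the ratio $0.89$ in the opposite regime $n^{-1}\ll h\ll n^{-1/5}$.

2. The upper bounds on $\hat\lambda_h$ also hold for a minimizer over all $\lambda>0$, since such a minimizer either lies below $L/n$ or is one of ours. In the single-horizon case with compactly supported kernels and non-random $h\to0$, $nh\to\infty$, the restriction can be dropped entirely.

   To see this, note that for $\lambda\le L/n$ the predictor is a linear combination of $y_{j-l}$ over a fixed number $N$ of lags $l$ nearest to $nh$. The Gram matrix of these variables and $y_j$ converges in probability to $\xi\mathbf 1\mathbf 1^{\top}+\sigma^2\mathrm{Id}$, where $\xi=\int x^2$. Even the best such combination therefore has limiting error $\sigma^2+\xi\sigma^2/(\sigma^2+N\xi)$. This exceeds the limit $\sigma^2$ of $F(h,h)$.

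3. A sign condition is needed. Let $K_0$ be a smooth, even, compactly supported density of variance one. Let $w\ne0$ be smooth, even and compactly supported, with non-negative Fourier transform. Set
$$K(u)=K_0(u)-\frac{d^4}{du^4}\{w(u/N)\cos u\},\qquad K_1(u)=uK(u).$$
This kernel satisfies (A), (B) and the hypotheses of Hooker and Ellner's theorem. As $N\to\infty$, $\sup|K|$ stays bounded while $R_0,R_1\to\infty$. For large $N$, therefore,
$$G(a)=R_0+R_1a^2-2(1+a^2)K(a)\ge1+a^2 .$$
Take $h=n^{-1/2}$. By (4), $F(n^{-1/5},h)-\sigma_n^2=O_p(n^{-4/5})$. On the other hand, uniformly over $L/n\le\lambda\le\delta n^{-1/5}$,
$$F(\lambda,h)-\sigma_n^2\ge\{b/\delta-o_p(1)\}n^{-4/5}.$$
Letting $\delta\to0$ shows that $n^{-1/5}/\hat\lambda_h=O_p(1)$. By the previous remark, the same holds for the unrestricted minimizer. The bound $O_p(\max(h,n^{-1/2}))$ thus fails for this kernel.

## 3 FPE, Smoothing Splines and Higher-Order Kernels

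For $q\ge4$, the two scales $h$ and $h^{2/q}$ separate, and the criterion has a dip at each. The noise produces a dip of depth $\sigma^2\gamma/(nh)$, and the signal produces one of depth $\Delta h^4$. The depths agree at
$$h_*=(\tau_*/n)^{1/5},\qquad\tau_*=\frac{\sigma^2\gamma}{\Delta}=\frac{4\sigma^2\gamma I_q}{\mu_2^2I_{1+q/2}^2}.$$

**Theorem 3.1.** *Let $q\ge4$ and $\gamma>0$. Let $h$, which may depend on the data, satisfy $h\to0$, $nh\to\infty$ and $nh^5\to\tau\in[0,\infty]$ in probability. Then, in probability:*

*(a) if $\tau<\tau_*$, then $\operatorname{dist}(\hat\lambda_h/h,\mathcal R(0))\to0$;*

*(b) if $\tau>\tau_*$, then $|\hat\lambda_h/h^{2/q}-\kappa|\to0$;*

*(c) if $\tau=\tau_*$, then the smaller of these two quantities tends to zero.*

*Proof.* Let $\theta=\lim\theta_n$. At $\lambda_n=rh$ with $r\in\mathcal R(0)$, we have $\rho=cr^qh^{q-2}\to0$, so $\Psi_n\to-(1-\theta)\sigma^2\gamma$. At $\lambda_n=\kappa h^{2/q}$, we have $\rho=\rho_*$ and $r\to\infty$, so $\Psi_n\to-\theta\Delta$. Lemma 2.3(a) gives
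$$\limsup\Psi_n(\hat\lambda_h)\le-\max\{(1-\theta)\sigma^2\gamma,\ \theta\Delta\}<0.\tag{13}$$
Every subsequence has a further subsequence of one of the following two kinds.

*Lower branch: $\hat r$ is bounded.* Then $\hat\rho\to0$, so $\Psi_n(\hat\lambda_h)=(1-\theta_n)\sigma^2g(\hat r)+o(1)$. As $g\ge-\gamma$, (13) forces $(1-\theta)\sigma^2\gamma\ge\theta\Delta$ and $g(\hat r)\to-\gamma$. That is, $\tau\le\tau_*$ and $\operatorname{dist}(\hat r,\mathcal R(0))\to0$.

*Upper branch: $\hat r\to\infty$.* Then $g(\hat r)\to0$, so $\Psi_n(\hat\lambda_h)=\theta_nP(\hat\rho)+o(1)$. As $P\ge-\Delta$, (13) forces $\theta\Delta\geq(1-\theta)\sigma^2\gamma$ and $P(\hat\rho)\to-\Delta$. That is, $\tau\ge\tau_*$ and $\hat\lambda_h/h^{2/q}\to\kappa$.

All three statements follow. □

For the cubic spline, the bandwidth jumps from order $n^{-1/5}$ to order $n^{-1/10}$, while $\lambda_{\rm opt}$ has order $n^{-1/9}$. The next theorem gives the cost of this gap.

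**Theorem 3.2.** *Let $q\ge4$ and $R_0<2K(0)$. There are positive constants $h_0,b,C$ such that, with probability tending to one,*
$$bn^{-4/5}\le\inf_{0\le h\le h_0}ASE(\hat\lambda_h)\le Cn^{-4/5}.$$
*If $g$ has a unique minimizer $r_*$, then*
$$n^{4/5}\inf_{0\le h\le h_0}ASE(\hat\lambda_h)\to\sigma^2\tau_*^{-1/5}\min\{\gamma,\ R_0/r_*\}\quad\text{in probability.}$$
*If $\chi(u)=u\phi(u)$, as for smoothing splines, we may take $h_0=1/2$.*

The infimum is taken after seeing the data, so the lower bound applies to every method of choosing $h$ in this range. For the cubic spline, even the best horizon loses a factor of order $n^{4/45}$ relative to the best bandwidth.

*Proof.* By the proof of Theorem 3.1 and the diagonal argument, there is an $h_0$ such that, with probability tending to one, $\hat\lambda_h\ge\kappa h^{2/q}/2$ throughout $[n^{-1/10},h_0]$. By (10), these horizons have $ASE\ge bn^{-2/5}$. If $nh$ is bounded, Lemma 2.3(b) and (10) give $ASE\ge b$.

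It remains to consider sequences with $h\to0$, $nh\to\infty$ and $nh^5\to\tau$. On the lower branch we have $\tau\le\tau_*$, and (11) gives
$$n^{4/5}ASE(\hat\lambda_h)\sim\frac{\sigma^2R_0}{\hat r\,(nh^5)^{1/5}} .$$
On the upper branch we have $\tau\ge\tau_*$, and (11) gives
$$n^{4/5}ASE(\hat\lambda_h)\sim\Delta(nh^5)^{4/5}.$$
Since $\mathcal R(0)$ is compact and $\Delta\tau_*^{4/5}=\sigma^2\gamma\tau_*^{-1/5}$, these relations prove the lower bounds. Taking $h=(1\pm\eta)h_*$ and letting $\eta\downarrow0$ proves the upper bounds.

Now suppose $\chi(u)=u\phi(u)$. By (10), it suffices to show that $\hat\lambda_h$ stays away from zero when $h\to h_1\in(0,1/2]$. We have $m_k=T(z)\phi(u)$ with $T(z)=e^{-\mathrm iz}(1+\mathrm iz)$. By (2), $B$ extends continuously to $[0,1]\times[0,1/2]$. Put $\bar B(\lambda)=\int B(\lambda,sh_1)\,H(ds)$.

With $d=1-\phi(u)\ge0$, the relations $|T|^2=1+z^2$ and $2\operatorname{Re}T\le1+|T|^2$ give
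$$|1-T\phi|^2-|1-T|^2=-2d\,(|T|^2-\operatorname{Re}T)+d^2|T|^2\le-dz^2+d^2(1+z^2).$$
We sum against $|x_k|^2$ and integrate against $H$. In the negative term we keep one frequency $k\neq0$ with $x_k\ne0$, and in the positive term we use $d\le C|u|^{q-1}$. For small $\lambda$ this gives
$$\bar B(\lambda)-\bar B(0)\le-bh_1^2\lambda^q+CI_q\lambda^{2q-2}.$$
Since $q\ge4$, some fixed $\lambda_1>0$ has $\bar B(\lambda_1)<\bar B(0)$. By (4), $FPE(\lambda_1,h)-\sigma_n^2\to\bar B(\lambda_1)$.

Suppose that $\hat\lambda_h\to0$ along a subsequence. Then $a\to\infty$, and the integrated noise term in (4) is asymptotic to $\sigma^2\mu_2R_1v$. For $L$ large, this dominates the error $\zeta_nv+Cv/(n\hat\lambda_h)$. Hence
$$\liminf\{FPE(\hat\lambda_h,h)-\sigma_n^2\}\ge\bar B(0)>\bar B(\lambda_1),$$
which contradicts minimality. □

## 4 Recovering the Optimal Bandwidth from FPE

For $q\geq4$, the ratio $\hat\lambda_h/h$ is bounded before the jump and is asymptotically a decreasing power of $h$ after it. Its maximum therefore locates the jump. For $q=2$ there is no need to search over horizons, because the first-order condition for (1) can be inverted.

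**Theorem 4.1.** *Suppose $\gamma>0$, and define $\tilde\lambda$ as follows.*

*(a) If $q\ge4$, let $\hat h$ maximize $\min(\hat\lambda_h,1)/h$ over the multiples of $1/n$ in $[n^{-1/2},1/2]$, and set*
$$\tilde\lambda=\Big(\frac{R_0}{2q\gamma}\,\hat h\,\hat\lambda_{\hat h}^{2q}\Big)^{1/(2q+1)}.$$

*(b) If $q=2$, assume also that $g$ is continuously differentiable with $g'(\kappa)\ne0$. Take $h=n^{-1/5}$ and $\hat r=\hat\lambda_h/h$, and set*
$$\tilde\lambda=h\Big(\frac{R_0\,\hat r(\kappa^2-\hat r^2)}{g'(\hat r)}\Big)^{1/5}.$$

*In both cases, $\tilde\lambda$ is well defined and positive with probability tending to one, and*
$$\frac{\tilde\lambda}{\lambda_{\rm opt}}\to1,\qquad\frac{ASE(\tilde\lambda)}{\min_{\lambda\ge L/n}ASE(\lambda)}\to1\quad\text{in probability.}$$

*Proof.* (a) Fix $\eta>0$. At the grid point nearest $(1+\eta)h_*$, Theorem 3.1 shows that the ratio being maximized is asymptotic to $\kappa\{(1+\eta)h_*\}^{2/q-1}$, which diverges. The ratio at $\hat h$ therefore diverges too. Since that ratio is at most $1/\hat h$, we have $\hat h\to0$, and no subsequence can lie on the lower branch. Hence $\liminf\hat h/h_*\ge1$ and $\hat\lambda_{\hat h}\sim\kappa\hat h^{2/q}$.

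Comparing the two ratios gives $\limsup\hat h/h_*\le1+\eta$. As $\eta$ is arbitrary, $\hat h\sim h_*$, and
$$c^2I_q\,\hat h\,\hat\lambda_{\hat h}^{2q}\sim I_q\rho_*^2h_*^5=\sigma^2\gamma/n .$$
By (12), $\tilde\lambda\sim\lambda_{\rm opt}$.

(b) Every $r\in\mathcal R(1)$ satisfies
$$4c^2I_2\,r(r^2-\kappa^2)+\sigma^2g'(r)=0 .$$
Since $g'(\kappa)\ne0$, this implies $r\ne\kappa$ and then $g'(r)\ne0$. Thus $r(\kappa^2-r^2)/g'(r)$ is continuous near the compact set $\mathcal R(1)$, and equals $\sigma^2/(4c^2I_2)$ on it. Theorem 2.1(a) and (12) give $\tilde\lambda\sim\lambda_{\rm opt}$.

In both cases the statement about $ASE$ follows from (11). □

The condition in (b) holds for Hooker and Ellner's estimator with the Gaussian kernel and a single horizon, where $g'(1)=4K(1)-R_0-3R_1>0$.

Neither rule requires a pilot estimate of $\sigma^2$ or of a derivative of $x$, since $R_0$ and $g$ depend only on the smoother and the criterion. The constant $L$ need not be known either. The rules use only horizons $h\geq n^{-1/2}$, and the proof depends on $\hat\lambda_h$ only when $h\to0$, where it is at least of order $h$. The search can therefore start at $(\log n)/n$. These are first-order results, and we make no claim that the rules improve on cross-validation in finite samples.
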